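# The cost of recovering cautious utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many binary choices between monetary lotteries are needed to recover the certainty equivalent of a cautious expected utility maximizer, uniformly to within $\varepsilon$. The agent has at most $r$ Bernoulli indices, each with marginal utility bounded away from zero and $s$ bounded derivatives of alternating sign. For every $r$ and all small $\varepsilon$, we determine the logarithm of the worst-case number of choices, up to a factor that depends only on $s$. For $s\ge2$ and fixed $r$, the number of adaptively chosen questions is $\varepsilon^{-r/2+O(1)}$. With no bound on $r$, it is exponential in $\varepsilon^{-1/s}$. Lotteries with $r+1$ prizes always identify the utility, while lotteries with $r-3$ prizes need not. We deduce that the recovery theorem of Chambers, Echenique and Lambert for weakly monotone preferences over monetary acts has optimal worst-case rate $1/\log n$, in the Hausdorff metric built on Wasserstein distance.

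## 1. Introduction

An economist who elicits risk preferences must decide how many questions to ask, and how complicated to make them. Chambers, Echenique and Lambert (2023), henceforth CEL, show that a long enough experiment succeeds. Monotone preferences over monetary lotteries can be recovered from finitely many binary choices (their Theorem 5), and certainty equivalents converge along with preferences (their Proposition 1). Their leading example for the latter result is the cautious expected utility model of Cerreia-Vioglio, Dillenberger and Ortoleva (2015). A cautious agent entertains several Bernoulli indices, and values a lottery at the lowest of the resulting certainty equivalents.

These results come without a rate. CEL do obtain polynomial rates for classes of finite VC dimension on subsets of $\mathbf R^d$ (their Theorem 3), but lotteries over an interval of prizes form an infinite-dimensional space. We determine what can be achieved on that space.

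Our main result, Theorem 1, gives the number of choices needed for accuracy $\varepsilon$ when the agent has at most $r$ indices, up to a constant factor in the exponent. Suppose, for example, that the indices are concave, with bounded curvature and with marginal utility bounded above and away from zero. The logarithm of the number of choices is of order $r\log(1/\varepsilon)$ until $r$ reaches $\varepsilon^{-2/5}$. It then almost stops growing. It attains its final order, $\varepsilon^{-1/2}$, only when $r$ is exponentially large. The lower bound allows adaptive questions and error-free answers. The upper bound uses a fixed questionnaire, and survives errors in choice (Corollary 1).

Two further results describe the difficulty more closely. For fixed $r$ and indices with at least two bounded derivatives, the exponent of $1/\varepsilon$ is $r/2$ up to an additive constant, however many further derivatives are controlled (Theorem 2). The questions must also be complicated: we find the order of the error that remains after observing *all* choices among lotteries with $k$ prizes, when $r$ is at least a constant multiple of $k$ (Theorem 3).

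Finally, we return to the Anscombe–Aumann setting of CEL. The best worst-case rate in their Theorem 5 is $1/\log n$. With at least two states, the same is true for their standard representations under a Lipschitz bound, even if the Bernoulli index is known (Corollary 2).

**Related literature.** The closest work is CEL, which builds on the study of preference recovery in Chambers, Echenique and Lambert (2021). Basu and Echenique (2020) bound the VC dimension of models of choice under uncertainty. That quantity governs the prediction of a randomly drawn choice, whereas we ask for accuracy at every lottery. Chen and Liu (2026) and Wei, Liu and Xu (2026) study the elicitation of a single nonparametric Bernoulli index. We know of no earlier bounds on the number of choices for the cautious model.

Our tools have precedents. Hiding one of many alternatives, each visible to few queries, is a standard argument in query learning and convex geometry (Angluin, 1988; Elekes, 1986). The exponent $s+1/2$ in Theorem 3 is that of randomized quadrature (Bakhvalov, 1959). We thin out the support of a lottery by iterated partial coloring, a familiar use of the method of Spencer (1985) and Lovett and Meka (2015); see Matoušek (1999). Lemma 3 follows the multiscale entropy arguments of Kolmogorov and Tikhomirov (1959), and Lemma 7 is a known type of estimate going back to Kashin (1977). The procedure behind Theorem 2 tests the vertices of a candidate polytope, as in Dobkin, Edelsbrunner and Yap (1986).

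## 2. The Question

An analyst knows that the agent's utility $U$ lies in a given class. She asks $n$ binary questions and reports an estimate $\hat U$. How large must $n$ be for her to guarantee that $|\hat U(p)-U(p)|\le\varepsilon$ at every lottery $p$?

Uniform error corresponds to the topology that CEL place on utilities. For certainty equivalents it is measured in money: it is the most by which the analyst could misprice a lottery. It is a natural criterion when the estimate will be used to design a contract, because the lottery to be priced is then chosen after estimation.

One might expect the answer to track the size of the representation. Describing $r$ indices takes only $r$ times as many bits as describing one. The obstacle is that an index affects choice only where it is the most cautious one, and the analyst has to find such lotteries.

## 3. The Model

### 3.1. Definitions and notation

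Let $X=\Delta([0,1])$ be the set of monetary lotteries, and let $X_k$ contain those with at most $k$ prizes. The sure amount $x$ is denoted $\delta_x$. The Wasserstein distance $d(p,q)$ is the $L^1$ distance between distribution functions. We write $\|\cdot\|$ for the sup norm, and $\log$ for the logarithm to base two.

Fix an integer $s\ge1$. An *index* is a function $v\in C^s[0,1]$ such that
$$v(0)=0,\qquad v'\ge\tfrac14,\qquad 0\le(-1)^{i+1}v^{(i)}\le2\quad(1\le i\le s).$$
Let $\mathcal V$ be the set of indices. The case $s=1$ only bounds marginal utility. The case $s=2$ adds bounded risk aversion, and $s=3$ adds prudence.

A nonempty set $W\subseteq\mathcal V$ defines the *cautious utility*
$$U_W(p)=\inf_{v\in W}\operatorname{ce}(v,p),\qquad \operatorname{ce}(v,p)=v^{-1}\Big(\int v\,dp\Big).$$
This function is monotone in first-order stochastic dominance and satisfies $U_W(\delta_x)=x$. The bounds on $v'$ give
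$$|U_W(p)-U_W(q)|\le4\sup_{v\in W}\Big|\int v\,d(p-q)\Big|\le 8\,d(p,q).\tag{1}$$
For $r\in\{1,2,\dots,\infty\}$, let $\mathcal U_r$ be the set of $U_W$ with $|W|\le r$. When $r=\infty$, the size of $W$ is unrestricted.

A *question* is a pair of lotteries. The answer says which is preferred, or that they are indifferent. A *procedure* chooses questions, possibly at random and in light of earlier answers, and returns a function $\hat U$. Let $Q(r,\varepsilon)$ be the least $n$ for which some procedure asks at most $n$ questions and satisfies
$$\Pr(\|\hat U-U\|\le\varepsilon)\ge 2/3\qquad\text{for every }U\in\mathcal U_r.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $s$, unless a subscript indicates otherwise.

### 3.2. The number of choices

Put $N=\varepsilon^{-1/s}$ and $A=\varepsilon^{-2/(2s+1)}$, and define
$$m=\min\Big\{r,\ A\,\big[\log(2+r/A)\big]^{1/(2s+1)},\ N\Big\},\qquad H=m\log\frac{2N}{m}.$$

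**Theorem 1.** *There are $c,C,\varepsilon_0>0$, depending only on $s$, such that for all $1\le r\le\infty$ and $0<\varepsilon\le\varepsilon_0$,*
$$2^{cH}\le Q(r,\varepsilon)\le2^{CH}.$$
*The upper bound is attained by a fixed list of questions, each comparing a sure amount to a lottery with at most $Cm$ prizes. Any $U,U'\in\mathcal U_r$ with $\|U-U'\|>\varepsilon$ have opposite strict preferences on some question in the list.*

In particular, any member of $\mathcal U_r$ that weakly rationalizes the agent's choices from the list is within $\varepsilon$ of the agent's utility.

**Example.** For $s=2$, the theorem gives the following orders. In the middle row the constants also depend on $\gamma$.

| Number of indices | Order of $\log Q(r,\varepsilon)$ |
|---|---|
| $r\le\varepsilon^{-2/5}$ | $r\log(1/\varepsilon)$ |
| $r=\lceil\varepsilon^{-\gamma}\rceil$ with fixed $\gamma>2/5$ | $\varepsilon^{-2/5}\log^{6/5}(1/\varepsilon)$ |
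| $\log r\ge\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

For fixed $r$, the cost is polynomial in $1/\varepsilon$. The next result locates its degree.

**Theorem 2.** *Let $s\ge2$ and $4\le r<\infty$. For all sufficiently small $\varepsilon$,*
$$c_r\,\varepsilon^{-(r-3)/2}\le Q(r,\varepsilon)\le C_r\,\varepsilon^{-(r+2)/2}\log(1/\varepsilon).$$

Neither exponent involves $s$. Imposing prudence, or any fixed number of higher-order conditions of this kind, leaves the coefficient of $r$ at $1/2$.

### 3.3. The number of prizes

Suppose now that the analyst has unlimited data, but only on lotteries in $X_k$. Since $X_k$ contains the sure amounts, she learns exactly the restriction of $U$ to $X_k$. Her remaining uncertainty, in the worst case, is
$$D(k,r)=\sup\{\|U-U'\|:\ U,U'\in\mathcal U_r,\ U=U'\text{ on }X_k\}.$$
For real $k\ge1$, define
$$\Lambda(k,r)=k^{-s}\min\Big\{1,\sqrt{\log(2+r/k)/k}\Big\}.$$

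**Theorem 3.** *Let $k\ge1$ be an integer.*

1. *If $k\ge r+1$, then $D(k,r)=0$. If $k\le r-3$, then $D(k,r)>0$.*
2. *For all $r$, $D(k,r)\le C\Lambda(k,r)$. If $r\ge1200k$, then $D(k,r)\ge c\Lambda(k,r)$.*

We do not determine the constants in the exponent of Theorem 1, or close the additive gaps in Theorems 2 and 3(1).

The lower bounds share one idea. We reveal all of the agent's indices but one. The hidden index has a small dip at an unknown prize in each of several blocks. Some of the known indices penalize lotteries that weight the blocks unevenly, so a lottery must hit many dips at once for the hidden index to matter. This alone is not enough, because a dip changes local risk aversion, and a small gamble near it would expose it. Further known indices, which we call guards, conceal the hidden index from all such gambles.

## 4. Recovery from noisy choices

Consider the error model of CEL. The two alternatives in each problem are drawn independently from a distribution $\lambda$, and observations are independent. The agent chooses a strictly preferred alternative with probability at least $\Theta>1/2$, and tosses a fair coin when indifferent. Let $U_n\in\mathcal U_r$ maximize the number of observed choices with which it agrees. As our $\lambda$ has atoms, we count indifference under $U_n$ as half an agreement.

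**Corollary 1.** *For each $r$ and $\varepsilon\le\varepsilon_0$, there is a finitely supported $\lambda$ with the following property. For every $U\in\mathcal U_r$ and $\delta\in(0,1)$, we have $\|U_n-U\|\le\varepsilon$ with probability at least $1-\delta$ whenever*
$$n\ge 2^{CH}(2\Theta-1)^{-2}\log(2/\delta).$$
*No sampling distribution and estimator provide this guarantee for $\delta=1/3$ with $n<2^{cH}$, even if the error probability is constant and known.*

Thus a polynomial bound like that of CEL's Theorem 3 is available for cautious utility when $r$ is fixed and the analyst chooses $\lambda$. The degree must grow linearly in $r$, and there is no polynomial bound for $r=\infty$.

## 5. Preferences and utilities over acts

Let $S$ be a finite set of states. Metrize acts $f\in X^S$, and pairs of acts, by the maximum of $d$ over coordinates. A continuous preference is a closed set of pairs, and the Hausdorff distance $d_H$ between such sets metrizes closed convergence. A preference is *weakly monotone* if it respects statewise first-order stochastic dominance.

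Following CEL, a *standard representation* of a weakly monotone preference is a continuous representation $V$ that equals $\int u\,dp$ on constant acts $p$. Here $u$ is continuous and weakly increasing, with $u(0)=0$ and $u(1)=1$.

The *optimal error* over a class is the infimum of those $\varepsilon$ for which some procedure with $n$ questions is $\varepsilon$-accurate, with probability at least $2/3$, on every member of the class.

**Corollary 2.** *For fixed $S$, the optimal error is of order $1/\log n$ in each of the following problems.*

1. *Recovering a continuous, weakly monotone preference in the metric $d_H$.*
2. *When $|S|\ge2$, recovering a $2$-Lipschitz standard representation $V$ in sup norm. The lower bound holds even if it is known that $u(x)=x$.*

*The upper bounds are attained by any strong rationalizations, within the class, of one fixed sequence of experiments.*

CEL also consider aggregative representations, in which $V$ depends only on the vector of statewise expected utilities. Under the same Lipschitz bound, $u$ and the aggregator are Lipschitz functions of finitely many variables. For fixed $S$, they can be elicited on a grid with polynomially many questions. So the two classes in CEL's Theorem 2 have the same continuity property, but exponentially different costs of recovery.

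## 6. Proofs

### 6.1. Lemmas for the upper bounds

We use two known results. By Carathéodory's theorem, given $j$ continuous functions on a compact interval, any finite positive measure can be replaced by one with at most $j+1$ atoms, the same mass, and the same $j$ integrals. The second is Theorem 4 of Lovett and Meka (2015), started at the origin, with its tolerance sent to zero by compactness.

**Partial coloring.** *Let $b_j\in\mathbf R^n$ and $\tau_j\ge0$ be finitely many vectors and numbers with $\sum_j\exp(-\tau_j^2/16)\le n/16$. There is $\chi\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|\langle\chi,b_j\rangle|\le\tau_j\|b_j\|_2$ for all $j$.*

Partition $[0,1]$ into $J$ intervals of equal length, called *cells*. On each cell, let $T_Jv$ be the Taylor polynomial of $v$ of degree $s-1$ at the left endpoint. Then $|v-T_Jv|\le2J^{-s}$ for $v\in\mathcal V$.

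**Lemma 1.** *Let $W\subseteq\mathcal V$ with $|W|\le R\le\infty$. For every $p\in X$ and $k\ge1$, there is $q\in X_k$ such that $|\int v\,d(p-q)|\le C\Lambda(k,R)$ for all $v\in W$.*

*Proof.* If $k<64s$, then $\Lambda(k,R)\ge c$ and any $q$ works. Assume $k\ge64s$.

First take $J=\lfloor k/s\rfloor$. Replace the restriction of $p$ to each cell by a measure on at most $s$ points of its closure, with the same moments of orders $0,\dots,s-1$. The resulting error is at most $4J^{-s}\le Ck^{-s}$. This settles the case $R=\infty$. For finite $R$, it remains to achieve error $Ck^{-s-1/2}\sqrt{\log(2+R/k)}$.

By Carathéodory's theorem, we may assume that $p$ has finite support. Suppose it has $n>k$ prizes $x_i$, with probabilities $p_i$. The set $I=\{i:p_i\le2/n\}$ has at least $n/2$ elements. Take $J=\lfloor n/(64s)\rfloor\ge n/(128s)$, and apply partial coloring in $\mathbf R^I$ to the following vectors:

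- $(p_ix_i^j\mathbf 1_{x_i\in K})_{i\in I}$, for each cell $K$ and $0\le j<s$, with threshold zero;
- $(p_i(v-T_Jv)(x_i))_{i\in I}$, for each $v\in W$, with threshold $4\sqrt{\ln(2+64R/n)}$.

The hypothesis holds because $sJ+n/64\le n/32\le|I|/16$. After changing the sign of $\chi$ if needed, at least $n/8$ of its coordinates equal $-1$.

Replace $p_i$ by $p_i(1+\chi_i)$ for $i\in I$. The first family of constraints preserves total mass and every $\int T_Jv\,dp$. The new lottery has at most $7n/8$ prizes. Each vector in the second family has Euclidean norm at most $4J^{-s}/\sqrt n$, so each $\int v\,dp$ changes by at most
$$Cn^{-s-1/2}\sqrt{\log(2+R/k)}.$$
Repeat until at most $k$ prizes remain. The successive values of $n$ exceed $k$ and decrease geometrically, so the errors sum to the required bound. ∎

**Lemma 2.** *For $U,U'\in\mathcal U_r$,*
$$\|U-U'\|\le\sup_{X_k}|U-U'|+C\Lambda(k,r).$$
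*The last term may be dropped if $k\ge r+1$.*

*Proof.* Write $U=U_W$ and $U'=U_{W'}$. The inequality follows from (1) and Lemma 1 applied to $W\cup W'$, since $\Lambda(k,2r)\le2\Lambda(k,r)$.

Let $k\ge r+1$, fix $p$, and let $\tilde v\in W'$ attain $U'(p)$. Choose a finitely supported lottery with the same integrals as $p$ for $W\cup\{\tilde v\}$. Among lotteries on its support that match $p$ on $W$, minimize $\int\tilde v\,dq$. This linear program has at most $r+1$ equality constraints, so it has a solution $q\in X_{r+1}$. Then $U(q)=U(p)$ and $U'(q)\le U'(p)$. Hence $U(p)-U'(p)\le U(q)-U'(q)$. Exchanging $U$ and $U'$ completes the proof. ∎

Identify $p$ with the element $(\int v\,dp)_{v\in\mathcal V}$ of $\ell^\infty(\mathcal V)$. Diameters in the next lemma refer to this space.

**Lemma 3.** *For every integer $j\ge0$, the set $X_k$ has a partition into classes of diameter at most $6\cdot2^{-sj}$ such that the logarithm of the number of classes is at most $C\sum_{i=0}^j\min\{2^i,k\}$.*

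*Proof.* We use induction, and require in addition that all lotteries in a class give positive mass to the same cells of length $2^{-j}$. For $j=0$, one class suffices.

Given a class at stage $j-1$, first split it according to which cells of length $2^{-j}$ receive mass. This gives at most $3^{\min\{2^{j-1},k\}}$ subclasses.

Let $Pp=(\int T_{2^j}v\,dp)_{v\in\mathcal V}$, which is within $2\cdot2^{-sj}$ of $p$. The image of a subclass under $P$ has diameter at most $(6\cdot2^s+4)2^{-sj}$. It lies in the span of the maps $v\mapsto v^{(i)}(x)$, where $0\le i<s$ and $x$ is the left endpoint of a cell that receives mass. This span has dimension at most $s\min\{2^j,k\}$.

By the volume bound for covering a ball in a finite-dimensional normed space, the image splits into at most $C^{\min\{2^j,k\}}$ sets of diameter at most $2\cdot2^{-sj}$. Their preimages in the subclass have diameter at most $6\cdot2^{-sj}$. ∎

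Write $M_1=A[\log(2+r/A)]^{1/(2s+1)}$ and $M=\min\{M_1,N\}$, so that $m=\min\{r,M\}$.

**Lemma 4.** *For $\varepsilon\le1$, we have $H\ge\log N$ and $c\varepsilon\le\Lambda(M,r)\le\varepsilon$. Moreover, $\Lambda(tk,r)\le t^{-s}\Lambda(k,r)$ for $t\ge1$.*

*Proof.* We have $1\le m\le N$. The function $m\mapsto m\log(2N/m)$ is concave and is at least $\log N$ at both endpoints, which gives the first claim. The last claim is immediate, as is the second when $r=\infty$.

For finite $r$, $\Lambda(k,r)$ is the minimum of the decreasing functions $k^{-s}$ and $k^{-s-1/2}\sqrt{\log(2+r/k)}$. The first equals $\varepsilon$ at $N$. With $\ell=\log(2+r/A)\ge1$,
$$\ell\ge\log(2+r/M_1)\ge\ell-\tfrac13\log\ell\ge\tfrac23\ell.$$
So the second function lies in $[\sqrt{2/3}\,\varepsilon,\varepsilon]$ at $M_1$. At $M$, both functions are therefore at least $\sqrt{2/3}\,\varepsilon$, and one is at most $\varepsilon$. ∎

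### 6.2. Lemmas for the lower bounds

Let $v_0(x)=1-e^{-x}$. A *perturbation* is a smooth function $g$ on $[0,1]$ that vanishes on $[1/4,1]$ and satisfies $|g^{(i)}|\le1/10$ for $1\le i\le s$. Because $e^{-1}-1/10>1/4$, the function $v_g=v_0+g-g(0)$ is an index.

For a finite set $G$ of perturbations, write $U_G$ for the cautious utility with indices $\{v_f:f\in G\}$. Given $G$, say that $p$ *detects* $g$ if $U_{G\cup\{g\}}(p)\ne U_G(p)$. Call $\|U_{G\cup\{g\}}-U_G\|$ the *gap* of $g$.

**Lemma 5.**

1. *If $p$ detects $g$ and $t=U_G(p)$, then for every $f$ in the convex hull of $G$,*
$$\int g\,dp-g(t)<\int f\,dp-f(t).$$
2. *If $f,g$ are perturbations, $p(\{1\})\ge1/2$, and $\int(f-g)\,dp\ge\eta>0$, then $\operatorname{ce}(v_f,p)-\operatorname{ce}(v_g,p)\ge\eta$.*
3. *Let $|G|<r$, and let $g$ be a random perturbation whose gap always exceeds $2\varepsilon$. Suppose each lottery detects $g$ with probability at most $\nu$. Consider a procedure that observes the exact utilities of at most $n$ adaptively chosen lotteries. If it is $\varepsilon$-accurate with probability at least $2/3$ throughout $\mathcal U_r$, then $n\ge1/(3\nu)$. In particular, $Q(r,\varepsilon)\ge1/(6\nu)$.*

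*Proof.* For the first statement, $\int v_g\,dp-v_g(t)<0\le\int v_f\,dp-v_f(t)$ for all $f\in G$. Cancel the terms in $v_0$ and take convex combinations.

For the second, note that $|g|\le1/40$. Hence
$$\int(v_0+g)\,dp\ge\frac{1-e^{-1}}2-\frac1{40}>v_0(1/4).$$
So $\operatorname{ce}(v_g,p)$ lies where $g$ vanishes, and equals $v_0^{-1}(\int(v_0+g)\,dp)$. The same holds for $f$, and $v_0^{-1}$ has slope at least one.

For the third, run the procedure on $U_G$ and on $U_{G\cup\{g\}}$ with the same internal randomness. The first run is independent of $g$, so one of its lotteries detects $g$ with probability at most $n\nu$. If none does, the two runs coincide and at most one succeeds. Adding their success probabilities gives $4/3\le1+n\nu$. Finally, two exact utilities suffice to answer a question. ∎

Fix a smooth $\varphi:\mathbf R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $(-1,1)$. For $|\theta|\le2$, the function
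$$\Gamma_\theta(y)=\varphi(y/2)\,(12+2\theta y-y^2)$$
is nonnegative. Let $I=[x_0-h,x_0+h]\subseteq[0,1]$, with $x_0+2h\le1/4$. The two *guards* of $I$ are the functions
$$x\mapsto\alpha h^s\,\Gamma_{\pm2}\big((x-x_0)/h\big).$$
Here $\alpha>0$ depends only on $s$, and is small enough that all guards are perturbations.

**Lemma 6.** *Suppose that $G$ contains the guards of $I$, and that $h^i|g^{(i)}|\le\alpha h^s$ on $[0,1]$ for $i=0,1,2$. Then no lottery $p$ with $U_G(p)\in I$ detects $g$.*

*Proof.* Write $t=U_G(p)=x_0+hy_0$, with $|y_0|\le1$, and put $\tilde g(y)=g(x_0+hy)/(\alpha h^s)$. This function and its first two derivatives are bounded by one in absolute value. Set $\theta=y_0+\tilde g'(y_0)/2$.

For $y$ in the domain of $\tilde g$ with $|y|\le2$, Taylor's theorem gives
$$\Gamma_\theta(y)-\Gamma_\theta(y_0)\le\tilde g'(y_0)(y-y_0)-(y-y_0)^2\le\tilde g(y)-\tilde g(y_0).$$
For $|y|>2$, the leftmost expression is at most $-7$ and the rightmost is at least $-2$.

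Since $\Gamma_\theta$ is affine in $\theta$, we have found a convex combination $f$ of the guards with $f(x)-f(t)\le g(x)-g(t)$ for all $x$. Integrate, and apply Lemma 5(1). ∎

**Lemma 7.** *For integers $1\le\ell\le k$, there is $Z\subseteq\{-1,1\}^k$ with $|Z|\le256k2^\ell$ such that*
$$\max_{z\in Z}\langle z,y\rangle\ge\tfrac16\sqrt{\ell/k}\,\|y\|_1\qquad\text{for all }y\in\mathbf R^k.$$

*Proof.* Let $b=\lceil k/\ell\rceil$ and $n=256b$. Draw independent uniform vectors $\xi_1,\dots,\xi_n\in\{-1,1\}^b$. For a unit vector $w$, the variable $\langle\xi_i,w\rangle$ has second moment one and fourth moment at most three. By Hölder's inequality, $\mathbf E|\langle\xi_i,w\rangle|\ge1/\sqrt3$.

The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two, and give
$$\mathbf E\sup_{\|w\|_2=1}\Big|\frac1n\sum_i\big(|\langle\xi_i,w\rangle|-\mathbf E|\langle\xi_i,w\rangle|\big)\Big|\le4\,\mathbf E\Big\|\frac1n\sum_i\xi_i\Big\|_2\le4\sqrt{b/n}=\frac14.$$
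We may therefore fix the $\xi_i$ so that $\frac1n\sum_i|\langle\xi_i,w\rangle|\ge\|w\|_2/4$ for all $w$.

Let $Z$ consist of the vectors $(\pm\xi_i,\dots,\pm\xi_i)$, with $\ell$ freely chosen signs, truncated to $k$ coordinates. Pad $y$ with zeros and split it as $(y^1,\dots,y^\ell)$, with each $y^j\in\mathbf R^b$. Then
$$\max_{z\in Z}\langle z,y\rangle=\max_i\sum_j|\langle\xi_i,y^j\rangle|\ge\frac14\sum_j\|y^j\|_2\ge\frac{\|y\|_1}{4\sqrt b}.$$
The lemma follows because $b\le\min\{k,2k/\ell\}$. ∎

Both constructions below use the following notation. Given $k$, put $h=1/(12k)$ and $x_j=(2j-1)h$ for $1\le j\le k$. The *blocks* $[x_j-h,x_j+h]$ tile $[0,1/6]$. The *core* of block $j$ is $[x_j-h/2,x_j+h/2]$. The function $\varphi_j(x)=\varphi((x-x_j)/h)$ equals one on the core and vanishes outside the interior of the block. For a lottery $p$, write
$$y_j=\int\varphi_j\,dp,\qquad\bar y=\frac1k\sum_jy_j.$$
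For a vector $a$ with each $a_j$ in the $j$th core, let
$$p_a=\frac12\delta_1+\frac1{2k}\sum_j\delta_{a_j}.$$

**Lemma 8.** *There is $c_0>0$, depending only on $s$, with the following property. Let $k,L\ge1$ be integers, let $r\ge600k$, and let*
$$0<\eta\le c_0\min\{\Lambda(k,r),\ k^{-s}L^{-s-1}\}.$$
*There are a finite set $G$ with $|G|<r$ and a random perturbation $g$ such that:*

1. *the gap of $g$ is always at least $\eta/4$;*
2. *no lottery with at most $k/2$ prizes detects $g$;*
3. *each lottery detects $g$ with probability at most $(4/L)^{k/2}$.*

*Proof.* Set $\ell=\min\{k,\lfloor\log(r/(300k))\rfloor\}\ge1$. Since $r/k\ge600$, we have $k^{-s}\sqrt{\ell/k}\ge c\Lambda(k,r)$. Take $Z$ from Lemma 7. Let $G$ consist of the guards of all $k$ blocks, together with
$$f_z=-6\eta\sqrt{k/\ell}\,\sum_j(z_j-\bar z)\varphi_j,\qquad z\in Z,$$
where $\bar z$ is the mean of the coordinates of $z$. For small $c_0$, each $f_z$ is a perturbation. Also $|G|\le2k+256k2^\ell<r$. Applying Lemma 7 to $(y_j-\bar y)_j$ shows that every lottery satisfies
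$$\min_{z\in Z}\int f_z\,dp\le-\eta\sum_j|y_j-\bar y|.\tag{2}$$

Divide each core into $L$ equal intervals. Independently for each $j$, let $a_j$ be the midpoint of a uniformly chosen interval in core $j$. Define
$$\psi_j(x)=\varphi\big(2L(x-a_j)/h\big),\qquad g=\eta\sum_j\big(\tfrac12\varphi_j-\psi_j\big).$$
We have $|g^{(i)}|\le C\eta(L/h)^i$ for $0\le i\le s+1$. For small $c_0$, it follows that $g$ is a perturbation and satisfies the hypothesis of Lemma 6 for every block.

Under $p_a$, each $f_z$ integrates to zero and each guard has a nonnegative integral. On the other hand, $\int g\,dp_a=-\eta/4$. Lemma 5(2) gives the first claim.

Now fix $p$. Put $\pi_j=\int\psi_j\,dp/y_j$, with $\pi_j=0$ if $y_j=0$. The $L$ possible functions $\psi_j$ sum to at most $\varphi_j$. So the $\pi_j$ are independent variables in $[0,1]$, each with mean at most $1/L$.

Suppose that $p$ detects $g$. By Lemma 6, $U_G(p)>1/6$, so $g$ and every $f_z$ vanish at $U_G(p)$. Lemma 5(1) and (2) then give
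$$\frac k2\bar y+\sum_j|y_j-\bar y|<\sum_j\pi_jy_j\le\bar y\sum_j\pi_j+\sum_j|y_j-\bar y|.$$
Hence $\sum_j\pi_j>k/2$. More than $k/2$ of the $y_j$ must be positive, which proves the second claim.

By convexity, $\mathbf EL^{\pi_j}\le1+(L-1)\mathbf E\pi_j\le2$. Markov's inequality gives $\Pr(\sum_j\pi_j>k/2)\le2^kL^{-k/2}$, which is the third claim. ∎

**Lemma 9.** *Let $k\ge1$ and $0<\omega\le1/(2k)$. There are a set $G$ with $|G|\le k+2$ and a random perturbation $g$ such that:*

1. *the gap of $g$ is always at least $c_k\omega^2$;*
2. *no lottery in $X_k$ detects $g$;*
3. *each lottery detects $g$ with probability at most $(C_k\omega)^k$.*

*Proof.* Draw the $a_j$ independently and uniformly from the cores. Define
$$f_j=\kappa\Big(\frac1k\sum_i\varphi_i-\varphi_j\Big),\qquad g(x)=\kappa\sum_j\varphi_j(x)\big((x-a_j)^2-\omega^2\big).$$
Let $G$ consist of $f_1,\dots,f_k$ and the two guards of the whole interval $[0,1/6]$. Choose $\kappa>0$, depending only on $k$ and $s$, so small that these functions are perturbations and that Lemma 6 applies to $g$ and $[0,1/6]$.

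Every member of $G$ has a nonnegative integral under $p_a$, while $\int g\,dp_a=-\kappa\omega^2/2$. This gives the first claim, by Lemma 5(2).

If $p$ detects $g$, then $U_G(p)>1/6$ by Lemma 6. Lemma 5(1) yields
$$\sum_j\int\varphi_j(x)(x-a_j)^2\,dp+\big(\max_jy_j-\bar y\big)<k\omega^2\bar y.\tag{3}$$
Thus $\bar y>0$, and for every $j$,
$$y_j\ge\bar y-(k-1)\big(\max_iy_i-\bar y\big)\ge(1-k^2\omega^2)\bar y\ge\bar y/2.$$
So $p$ gives mass to the interior of each block. It also gives mass to $(1/6,1]$, because $U_G(p)>1/6$. This proves the second claim.

By (3) and Jensen's inequality, each $a_j$ is within $\sqrt{2k}\,\omega$ of $\int x\varphi_j(x)\,dp/y_j$. These points depend only on $p$. The probability of detection is therefore at most $(2\sqrt{2k}\,\omega/h)^k$. ∎

### 6.3. Proof of Theorem 1

*Upper bound.* Take $k=\min\{r+1,\lceil C_1M\rceil\}$, so that $k\le Cm$. If the constant $C_1$ is large, Lemmas 2 and 4 give
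$$\|U-U'\|\le\sup_{X_k}|U-U'|+\varepsilon/4\qquad\text{for all }U,U'\in\mathcal U_r.$$
Apply Lemma 3 with the least $j$ such that $48\cdot2^{-sj}\le\varepsilon/4$. Then $N\le2^j\le CN$, and
$$\sum_{i=0}^j\min\{2^i,k\}\le C\sum_{i=0}^j\min\{2^i,m\}\le Cm\log(2N/m).$$
Choose one lottery from each class, and compare it to every multiple of $\varepsilon/4$ in $[0,1]$. Since $H\ge\log N$, this list has at most $2^{CH}$ questions.

By (1), $U-U'$ varies by at most $\varepsilon/4$ within a class. So if $\|U-U'\|>\varepsilon$, some chosen lottery $q$ has $|U(q)-U'(q)|>\varepsilon/2$. One of the sure amounts lies strictly between these two values. The corresponding question has the stated property, and any member of $\mathcal U_r$ consistent with all answers is an $\varepsilon$-accurate estimate.

*Lower bound.* Let $\beta\le1/600$ be a small constant. Suppose first that $\beta m\ge1$, and set
$$k=\lfloor\beta m\rfloor,\qquad L=\big\lfloor8\sqrt{N/m}\big\rfloor,\qquad\eta=12\varepsilon.$$
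Then $r\ge600k$. Since $k\le\beta M$, Lemma 4 gives $\Lambda(k,r)\ge c\beta^{-s}\varepsilon$. Since $(s+1)/2\le s$ and $m\le N$, we also have $k^{-s}L^{-s-1}\ge8^{-s-1}\beta^{-s}\varepsilon$.

Lemma 8 therefore applies if $\beta$ is small enough, and the gap is at least $3\varepsilon$. Note that $(L/4)^2\ge2N/m$ and $k\ge\beta m/2$. By Lemma 5(3),
$$Q(r,\varepsilon)\ge\tfrac16(L/4)^{k/2}\ge\tfrac16\,2^{\beta H/8}.\tag{4}$$
This bound also applies to procedures that observe exact utilities. As $H\ge\log N$, it is at least $2^{cH}$ for small $\varepsilon$.

Suppose next that $\beta m<1$. Then $H\le\beta^{-1}\log(2N)$, so it suffices to show that $Q(1,\varepsilon)\ge cN$. Use $k=\lfloor c_1N\rfloor$ blocks, with $c_1$ so small that
$$g_\sigma=6\varepsilon\sum_j\sigma_j\varphi_j,\qquad\sigma\in\{0,1\}^k,$$
are perturbations. Apply Lemma 5(2) to the lotteries $\frac12\delta_{x_j}+\frac12\delta_1$. It shows that the $2^k$ utilities $U_{\{g_\sigma\}}$ are pairwise at least $3\varepsilon$ apart.

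For each value of its internal randomness, a procedure with $n$ questions has at most $3^n$ outputs, and each is accurate for at most one $\sigma$. Averaging over $\sigma$ gives $3^n\ge\frac23\,2^k$. Hence $n\ge cN$. ∎

### 6.4. Proof of Theorem 2

For the lower bound, apply Lemma 9 with $k=r-3$ and $c_k\omega^2=3\varepsilon$, and then Lemma 5(3).

For the upper bound, let $J=\lceil\sqrt{2/\varepsilon}\rceil$ and $T=\{0,1/J,\dots,1\}$. Split each prize between its two neighbors in $T$, preserving its mean. Since $|v''|\le2$, this changes each $\int v\,dp$ by at most $1/(4J^2)$. By (1), it changes $U(p)$ by at most $\varepsilon/2$. So it suffices to recover $U=U_W$ on $\Delta(T)$ to within $\varepsilon/2$.

Put $\tau=1/\lceil128/\varepsilon\rceil$, and fix a level $t\in\{0,\tau,\dots,1-\tau\}$. For $v\in W$, $x\in T$ and $y\in\mathbf R_+^T$, define
$$w_v(x)=\frac{v(t)-v(x)}{v(1)-v(t)},\qquad\Phi(y)=\max_{v\in W}\langle w_v,y\rangle.$$
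Then $|w_v|\le B:=8/\tau$ and $w_v(1)=-1$. For $y\neq0$ and $b\ge0$, the lottery proportional to $y+b\delta_1$ is weakly preferred to $\delta_t$ exactly when $\Phi(y)\le b$. We can therefore evaluate $\max\{\Phi(y),0\}$ by bisection.

For each level, we shall construct a polytope $P_t\subseteq\Delta(T)$ with
$$\{p:\Phi(p)\le0\}\subseteq P_t\subseteq\{p:\Phi(p)\le8\tau\}.\tag{5}$$
The set on the left is $\{U\ge t\}$, and $U\ge t-64\tau$ on the set on the right. Hence $\hat U(p)=\max\{t:p\in P_t\}$ has error at most $64\tau\le\varepsilon/2$.

Maintain a list of vectors $\hat w$, initially empty. Each will be within $2\tau$, in sup norm, of $w_v$ for a different $v\in W$; call these indices *listed*. Let
$$P=\{p\in\Delta(T):\langle\hat w,p\rangle\le2\tau\text{ for all }\hat w\text{ in the list}\}.$$
Then $P$ contains $\{\Phi\le0\}$, and $\langle w_v,p\rangle\le4\tau$ on $P$ for every listed $v$. If the list has $r$ members, (5) holds and we stop.

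Otherwise, evaluate $\max\{\Phi,0\}$ to within $\tau$ at each vertex of $P$. There are at most $\binom{J+r}{J}\le(J+r)^r$ vertices. If all estimates are at most $7\tau$, convexity of $\Phi$ gives (5), and we stop. If not, we have a vertex $p$ with $\Phi(p)>6\tau$, and we enlarge the list as follows.

Set $\rho=\tau/(B|T|)$ and $\zeta=\rho\tau^2/(6r^3B)$. Draw $y$ uniformly from $p+[0,\rho]^T$, and let $v$ attain $\Phi(y)$. Moving from $p$ to $y$ changes each linear form in $\Phi$ by at most $\tau$. So $\Phi(y)>5\tau$ and $\langle w_v,p\rangle>4\tau$, and $v$ is not listed.

For $x\in T$, let $\tilde v$ attain $\Phi(y+\zeta\delta_x)$. The optimality of $v$ and of $\tilde v$ gives
$$w_v(x)\le\frac{\Phi(y+\zeta\delta_x)-\Phi(y)}\zeta\le w_{\tilde v}(x),\qquad0\le\langle w_v-w_{\tilde v},y\rangle\le2B\zeta.$$
For a fixed pair of indices with $\|w_v-w_{\tilde v}\|>\tau$, the second condition has probability at most $2B\zeta/(\rho\tau)$. To see this, condition on all coordinates of $y$ except one at which the two vectors differ by more than $\tau$.

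Take a union bound over the at most $r^2$ pairs. Except with probability $\tau/(3r)$, the difference quotients are within $\tau$ of $w_v(x)$ for every $x$. The values of $\Phi$ in these quotients are positive, because $B\zeta\le\tau$. Evaluating them to within $\tau\zeta/2$ gives the new vector $\hat w$.

We stop each level after at most $r$ rounds, so there are at most $r/\tau$ rounds in all. The total failure probability is at most $1/3$. Each round uses at most $(J+r)^r+J+2$ evaluations, and each evaluation takes at most $C\log(r/\varepsilon)$ questions. The total is at most $C_r\varepsilon^{-1-r/2}\log(1/\varepsilon)$. ∎

### 6.5. Proof of Theorem 3

Both upper bounds follow from Lemma 2. If $r\ge k+3$, Lemma 9 gives two distinct members of $\mathcal U_r$ that agree on $X_k$.

If $r\ge1200k$, apply Lemma 8 with $2k$ blocks, $L=1$ and $\eta=c_0\Lambda(2k,r)$. The two utilities agree on $X_k$ and differ by at least $\eta/4$. Finally, $\Lambda(2k,r)\ge2^{-s-1}\Lambda(k,r)$. ∎

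### 6.6. Proof of Corollary 1

Let $F$ be the set of alternatives in the list of Theorem 1, so that $|F|\le2^{CH}$. Take $\lambda$ uniform on $F$.

Suppose that $U'\in\mathcal U_r$ and $\|U'-U\|>\varepsilon$. On each pair, the expected agreement of $U$ with the observed choice is at least that of $U'$. On some pair it is larger by at least $2\Theta-1$. The difference in agreement on one observation thus lies in $[-1,1]$, and has mean at least $\gamma=(2\Theta-1)/|F|^2$.

By Hoeffding's inequality, $U'$ scores at least as well as $U$ with probability at most $\exp(-n\gamma^2/2)$. The score depends only on the weak order induced on $F$, and there are at most $|F|^{|F|}$ such orders. So $n\ge2\gamma^{-2}(|F|\ln|F|+\ln(1/\delta))$ suffices.

For the converse, a procedure with error-free answers can simulate both random sampling and errors at a known constant rate. The lower bound in Theorem 1 applies. ∎

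### 6.7. Proof of Corollary 2

We first compare the two notions of error. Let $V,V'$ be $\kappa$-Lipschitz representations of $\succeq,\succeq'$, with values in $[0,1]$. Suppose that for every $t\in[0,1]$ there is an act $e_t$ with $V(e_t)=V'(e_t)=t$. Then
$$\|V-V'\|\le2\kappa\,d_H(\succeq,\succeq').\tag{6}$$
Indeed, $(f,e_{V(f)})$ belongs to $\succeq$, so it is within $d_H$ of a pair in $\succeq'$. This gives $V'(f)\ge V(f)-2\kappa d_H$, and the reverse inequality is symmetric. For standard representations, take $e_t$ to be the constant act $t\delta_1+(1-t)\delta_0$.

*Upper bounds.* Let $B_J$ be the set of lotteries whose prizes and probabilities are multiples of $1/J$. It has $\binom{2J}J\le4^J$ elements. Compare all pairs of acts in $B_J^S$, which takes at most $16^{J|S|}$ questions.

Given $f$, round its prizes up and then its distribution functions down. This gives an act $f^+\in B_J^S$ that dominates $f$ and is within $2/J$ of it. Rounding in the opposite directions gives a dominated act $f^-$. If two weakly monotone preferences give the same answers, then
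$$f\succeq g\ \Longrightarrow\ f^+\succeq g^-\ \Longrightarrow\ f^+\succeq'g^-.$$
By symmetry, $d_H\le2/J$. Together with (6), this proves both upper bounds. Taking $J$ to run through the powers of two gives a single nested sequence of experiments.

*Lower bounds.* Take $s=1$ and $r=\infty$ in Theorem 1, so that $H=1/\varepsilon$. For the first problem, consider the preferences represented by $f\mapsto U(f_1)$, with $U\in\mathcal U_\infty$. Given an estimate within $\varepsilon$ of the true preference, select a member of this class within $\varepsilon$ of the estimate. By (1) and (6), with $e_t=\delta_t$, its utility has error at most $32\varepsilon$. Hence $n\ge Q(\infty,32\varepsilon)\ge2^{c/\varepsilon}$ for small $\varepsilon$.

For the second problem, let $\mu(p)$ be the mean of $p$. For $U\in\mathcal U_\infty$, define
$$V(f)=\frac{\mu(f_1)+\mu(f_2)}2+\frac{U(f_1)-U(f_2)}{16}.$$
By (1), $V$ is $2$-Lipschitz. When $p$ dominates $q$, we have $d(p,q)=\mu(p)-\mu(q)$, so (1) also shows that $V$ is weakly monotone. On constant acts $V=\mu$. Thus $V$ is standard, with $u(x)=x$.

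Setting $f_2=\delta_0$ turns an $\varepsilon$-accurate estimate of $V$ into a $16\varepsilon$-accurate estimate of $U$. A question about acts can be answered from four exact values of $U$. Since (4) applies to exact observations, $4n\ge2^{c/\varepsilon}$ for small $\varepsilon$. In both problems, therefore, $\varepsilon\ge c/\log n$. ∎
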